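# Wasserstein Stability of Over-Specified Bézier Simplices

Claude

*Autonomous unpublished manuscript*

## Abstract

A Bézier simplex can be fitted to a Pareto front by approximate Bayesian computation, which accepts control points whose samples are close to the data in the Wasserstein distance. However, the degree $D$ of the model must be chosen without knowing the degree $d$ of the target. In this paper, we ask what a tolerance $\delta$ guarantees when $D$ is too large. For a generic embedded target, the accepted surfaces lie within $O(\delta)$ of the true one, while their control points spread over a distance of order exactly $\delta^{1/\kappa}$ for a rational number $\kappa$. We have $\kappa=1$ if $D=d$ or if there are two objectives. In every other case we prove $D-d+1\le\kappa\le C(D-d)$, with an explicit $C$ independent of $D$. The lower bound is generically exact when $D-d$ is one or is small relative to $d$, but it is not exact for cubic models of a flat four-objective front. Under Gaussian noise, the local minimax rate for the control points is $n^{-1/(2\kappa)}$.

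## 1 Introduction

When $M$ conflicting objectives are minimized together,
$$\text{minimize } f(x)=(f_1(x),\dots,f_M(x))\quad\text{subject to } x\in X,$$
the optimal trade-offs form the *Pareto front*, which is typically a hypersurface in $\mathbb R^M$. For many problems this hypersurface is a curved simplex. Kobayashi et al. (2019) proposed to describe it by a Bézier simplex, that is, a polynomial map specified by finitely many control points. Tanaka et al. (2021) turned this map into a generative model by feeding it a uniform random parameter. They inferred the control points by Wasserstein approximate Bayesian computation (WABC).

Their algorithm compares distributions, but it returns the means and covariances of control points. It therefore matters how firmly the distribution holds the control points. A volume-preserving deformation of the simplex changes the map without changing the distribution, and only the bound on the degree prevents such deformations. Since the degree is fixed in advance (it is three in all of their experiments), it may well exceed what the front requires.

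In this paper, we measure the cost of each unnecessary degree. We obtain the following results.

- In Section 3, we show that the spread of the accepted control points is governed by one exponent, while the accepted surfaces are Lipschitz stable (Theorems 1 and 2).
- In the same section, we prove our main results: the exponent grows linearly in $D-d$ (Theorem 3), and it equals $D-d+1$ in an explicit range (Theorem 4). We also derive the statistical rate (Theorem 5).
- In Section 4, we study the cubic model and show that the formula $D-d+1$ is not universal (Proposition 1).

## 2 Probabilistic Bézier Simplices

In this section, we fix the model, recall earlier work, and state our assumption on the target.

### 2.1 Bézier simplex

Let $M\ge2$ and $k=M-1$. We identify the simplex $\Delta=\{t\in\mathbb R^M: t_m\ge0,\ \sum_m t_m=1\}$ with a subset of $\mathbb R^k$ through $x=(t_1,\dots,t_k)$. A Bézier simplex with control points $p_\alpha\in\mathbb R^M$ is the map
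$$c(t)=\sum_{\alpha\in\mathbb N^M,\ |\alpha|=D}\binom D\alpha t^\alpha p_\alpha .$$
These maps form the space $\mathcal B_D$ of all polynomial maps $\mathbb R^k\to\mathbb R^M$ of degree at most $D$. We put $\|c\|=\max_\alpha|p_\alpha|$. Samples cannot reveal the labels of the vertices, so we compare control points by
$$\operatorname{dist}(c,b)=\min_{\pi\in S_M}\|c-b\circ\pi\|,$$
where $\pi$ permutes $t_1,\dots,t_M$.

### 2.2 Generative model

Let $U$ be the uniform distribution on $\Delta$, and let $\mu_c$ be the law of $c(t)$ for $t\sim U$. We write $W_2$ for the 2-Wasserstein distance.

**Acceptance region.** Suppose that the data come from $\mu_b$, where $b$ has degree $d\le D$. As the sample size grows, the distance between the data and a sample from $\mu_c$ tends to $W_2(\mu_c,\mu_b)$. Thus the large-sample acceptance region of WABC is
$$\mathcal A_\delta=\{c\in\mathcal B_D: W_2(\mu_c,\mu_b)\le\delta\};$$
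see Bernton et al. (2019, Section 3.2). If noise $N(0,\sigma^2I)$ is added to the data, the region lies between $\mathcal A_{\delta-\sigma\sqrt M}$ and $\mathcal A_{\delta+\sigma\sqrt M}$.

**Known results.** Measure-preserving reparametrization is a classical obstacle to identifying nonlinear latent models (Hyvärinen and Pajunen, 1999). For $d=D=1$, a simplex can be recovered from its moments (Kohn et al., 2020) and from its noisy law (Wu et al., 2021). Chen et al. (2022) learn smoothed quadratic and low-rank homogeneous transformations of a Gaussian when the degree is known. In mixture models, it is well known that superfluous components slow down parameter estimation (Ho and Nguyen, 2016; Heinrich and Kahn, 2018). Our question is the analogue for a superfluous degree.

**Limitations.** Bernton et al. (2019) obtain concentration rates for parameters by assuming a Hölder bound of the parameter distance in terms of the Wasserstein distance. General Łojasiewicz inequalities supply such bounds for polynomial models, but their exponents are exponential in the number of coefficients. This is the case, for example, in the stability theorem of Assaad (2026, Theorem 3.5) for correlated Gaussian moments. Our model has $M\binom{D+M-1}{M-1}$ coefficients, and we will see that the true exponent is linear in $D$.

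### 2.3 Nondegenerate targets

We write $Jb$ for the Jacobian matrix. The *leading form* of a polynomial map is its homogeneous part of highest degree.

**Definition 1 (nondegeneracy).** A Bézier simplex $b$ of degree $d\ge1$ with leading form $B$ is *nondegenerate* if:

- **(N1)** $b$ is injective on $\Delta$;
- **(N2)** $B(x)\ne0$ for all $x\in\mathbb C^k\setminus\{0\}$;
- **(N3)** each $x_i$ is a rational function of $b(x)$, and each $x_i^d$ is a rational function of $B(x)$;
- **(N4)** the $k\times k$ minors of $Jb$ have no nonconstant common factor.

Condition (N1) says that the front is an embedded simplex. The other conditions hold for almost every $b\in\mathcal B_d$ (Lemma 1), and for every injective affine map.

## 3 The Stability Exponent and its Properties

From now on, $b$ is nondegenerate of degree $d\le D$, and $e=D-d$ is the *excess degree*. Constants implicit in $O$, $\lesssim$ and $\asymp$ may depend on $b$ and $D$.

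We first need to know that excess degree creates no exact ambiguity.

**Theorem 1.** *If a Bézier simplex $c$ of any degree satisfies $\mu_c=\mu_b$, then $c=b\circ\pi$ for some $\pi\in S_M$.*

Injectivity alone is not enough: on $[0,1]$, the curve $b(x)=(x^2,x^4)$ has the same law as $b(2x-1)$.

The next theorem defines our exponent. We write $\operatorname{Haus}$ for the Hausdorff distance.

**Theorem 2.** *There is a rational number $\kappa=\kappa(b,D)\ge1$ such that, as $\delta\to0$,*
$$\sup_{c\in\mathcal A_\delta}\operatorname{dist}(c,b)\asymp\delta^{1/\kappa},\qquad \sup_{c\in\mathcal A_\delta}\operatorname{Haus}(c(\Delta),b(\Delta))\asymp\delta .$$

The first of our main theorems determines the order of growth of $\kappa$.

**Theorem 3.** *If $M=2$ or $D=d$, then $\kappa=1$. If $M\ge3$ and $D>d$, then*
$$D-d+1\ \le\ \kappa\ \le\ \max\{d^{M-2},(M-1)d\}\,(D-d).$$

For a flat front and $M\ge3$, $D\ge2$, this reads $D\le\kappa\le(M-1)(D-1)$.

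All proofs are in the Appendix, but the lower bound is short enough to show here. Consider the rock–paper–scissors vector field $V$,
$$\dot t_1=t_1(t_2-t_3),\qquad \dot t_2=t_2(t_3-t_1),\qquad \dot t_3=t_3(t_1-t_2),$$
with the other coordinates fixed. It is divergence-free and tangent to all facets, so its flow $\Phi_s$ preserves $U$. As a derivation, $V$ raises degrees by at most one. Hence the Taylor polynomial
$$c_s=\sum_{j=0}^{e}\frac{s^j}{j!}V^jb=b\circ\Phi_s+O(s^{e+1})\tag{1}$$
belongs to $\mathcal B_D$. For $e\ge1$ it satisfies $\operatorname{dist}(c_s,b)\asymp s$ and $W_2(\mu_{c_s},\mu_b)=O(s^{e+1})$, which gives $\kappa\ge e+1$.

The upper bound is harder, because one may compose many flows so that their high-degree terms cancel. Our second main theorem gives a range in which no such cancellation helps.

**Theorem 4.** *Let $M\ge3$ and $e\ge1$. Suppose that $e=1$, or that*
$$d\ge4e\quad\text{and}\quad\binom{d-4e+M-2}{M-2}\ge\binom{4e+M}{M-1}.\tag{2}$$
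*Then $\kappa=D-d+1$ for almost every nondegenerate $b\in\mathcal B_d$.*

For fixed $M$, condition (2) holds whenever $e\le a_M\,d^{(M-2)/(M-1)}$, with a constant $a_M>0$. It also holds whenever $d\ge8e+2$ and $M\ge4e+3$.

Finally, the loss is not specific to WABC. Suppose that we observe $n$ independent points $c(t)+\sigma z$, where $t\sim U$ and $z\sim N(0,I)$ are independent and $\sigma>0$ is fixed and known.

**Theorem 5.** *There is $a>0$ such that, for all large $n$, every estimator $\hat c$ satisfies*
$$\sup_{c\in\mathcal A_{\sigma/\sqrt n}}\Pr\nolimits_c\bigl[\operatorname{dist}(\hat c,c)\ge a\,n^{-1/(2\kappa)}\bigr]\ge\tfrac14 .$$
*Conversely, an estimator depending only on $M$, $D$ and $\sigma$ has error $O_P(n^{-1/(2\kappa)})$ uniformly over $\mathcal A_{\sigma/\sqrt n}$.*

**Remark.** For $M\ge3$, any method therefore needs at least of order $\varepsilon^{-2D}$ noisy samples to guarantee accuracy $\varepsilon$ for the control points near a flat front.

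## 4 Examples

We now specialize to $D=3$, the degree used by Tanaka et al. (2021).

### 4.1 Results

Theorems 3 and 4 settle the cases $d=3$ and $d=2$. For flat fronts, the answer depends on the number of objectives.

**Proposition 1.** *Let $d=1$ and $D=3$. If $M=3$, then $\kappa=3$. If $M=4$, then $\kappa\ge4$.*

Table 1 collects the values.

**Table 1.** The exponent $\kappa$ of the cubic model, for almost every nondegenerate target.

| | $d=3$ | $d=2$ | $d=1$ |
|---|---|---|---|
| $M=2$ | 1 | 1 | 1 |
| $M=3$ | 1 | 2 | 3 |
| $M=4$ | 1 | 2 | between 4 and 6 |
| $M\ge5$ | 1 | 2 | between 3 and $2(M-1)$ |

### 4.2 Discussion

**Performance measures.** The generational distance and its inverted version compare the fitted surface with the front as sets. Up to discretization, both are bounded by the Hausdorff distance. By Theorem 2, they cannot detect the instability of the control points.

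**Averaging.** The algorithm of Tanaka et al. averages accepted control points, which can be harmful when $\kappa>2$. Take $c\in\mathcal A_\delta$ with $\|c-b\|\asymp\delta^{1/\kappa}$. The norm $\|c\|_{L^2(U)}$ is the $W_2$ distance from $\mu_c$ to the point mass at the origin. So the parallelogram law gives
$$\bigl\|\tfrac{b+c}2\bigr\|_{L^2}^2=\|b\|_{L^2}^2-\tfrac14\|c-b\|_{L^2}^2+O(\delta).$$
Hence $W_2(\mu_{(b+c)/2},\mu_b)\gtrsim\delta^{2/\kappa}\gg\delta$. The midpoint of two accepted models can thus miss the tolerance by an unbounded factor, even when their vertices are labeled consistently.

## 5 Conclusion

We have shown that, for three or more objectives, an over-specified degree keeps the fitted front Lipschitz stable but makes its control points only Hölder stable. The exponent $\kappa$ is linear in the excess degree, and we have found it exactly when the excess is small. Its exact value for large $D$ remains open, as does the case of degenerate targets. Our results describe the full extent of the acceptance region. How the posterior mass is distributed inside that region is a separate question for future work.

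## A Proof

### A.1 Definitions

We write $\mathcal P_l$ for the polynomials in $x$ of degree at most $l$, and $[s^j]$ for the coefficient of $s^j$. Vector fields act on functions as derivations.

**Definition 2 (admissible field).** A polynomial vector field $V$ on $\mathbb R^k$ is *admissible* if $\operatorname{div}V=0$ and $t_m$ divides $Vt_m$ for $m=1,\dots,M$.

The flow $\Phi^V_s$ of such a field preserves $\Delta$ and $U$. An admissible field vanishes at every vertex, so it is zero or has degree at least two. For $M=2$ it is zero.

**Definition 3 (moment discrepancy).** Let $m_\alpha(c)=\int c^\alpha\,dU$, which is a polynomial in the control points. By Hilbert's basis theorem, there is $r=r(M,D)\ge2$ such that the polynomials $m_\alpha(c)-m_\alpha(c')$ with $|\alpha|\le r$ generate the ideal generated by all such differences. We put
$$g(c)=\max_{|\alpha|\le r}|m_\alpha(c)-m_\alpha(b)| .$$

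**Definition 4 (arc).** An *arc of type $(\nu,N)$* is a real analytic curve $c_s\in\mathcal B_D$ with $c_0=b$, $\|c_s-b\|\asymp s^\nu$ and $g(c_s)\asymp s^N$ as $s\downarrow0$.

We use the following standard facts on semialgebraic sets (Bochnak et al., 1998).

- Every point in the closure of such a set is the endpoint of an analytic curve in the set (curve selection).
- A positive semialgebraic function of small $\varepsilon>0$ is asymptotic to a constant times a rational power of $\varepsilon$.
- Closures and semialgebraic images do not increase dimension.

### A.2 Lemmas

We begin with the algebraic consequences of Definition 1.

**Lemma 1.** *Conditions (N2)–(N4) hold outside a proper algebraic subset of $\mathcal B_d$. Under them, $\mathbb R[x]$ is integral over both $\mathbb R[b]$ and $\mathbb R[B]$, and $Jb$ and $JB$ have rank $k$ over $\mathbb R(x)$.*

*Proof.* Up to translation, $b$ is a linear image of the affine Veronese embedding of $\mathbb C^k$. Likewise, $B$ is a linear image of the Veronese embedding of $\mathbb P^{k-1}$. A generic projection of a variety to a space of one higher dimension is birational onto its image, and in the projective case it has no base point. This gives (N2) and (N3), since $x_i^d/B_1$ is a rational function on $\mathbb P^{k-1}$.

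For fixed $x\in\mathbb C^k$, the linear map $b\mapsto Jb(x)$ on complex coefficients is onto, and the $M\times k$ matrices of rank less than $k$ have codimension two. So the rank of a generic $Jb$ drops on no hypersurface, which gives (N4).

By (N2) and the Nullstellensatz, every form of sufficiently large degree $l$ is $\sum_m G_mB_m$, with forms $G_m$ of degree $l-d$. It differs from $\sum_m G_mb_m$ by terms of lower degree. By induction on the degree, $\mathbb R[x]$ is a finite module over each of the two rings. The statement on ranks follows from (N3). ∎

The next lemma is a Newton polytope argument. For $d=1$ it concerns polynomial maps with constant Jacobian, and to our recollection that case goes back to Lang and Maslamani (1994).

**Lemma 2.** *Let $d\ge1$ be any integer, and let $A_1,\dots,A_k\in\mathbb R[x]$ satisfy $A_i(0)=1$ and*
$$\Bigl[\det\bigl(A_i\delta_{ij}+\tfrac1d\,x_j\partial_jA_i\bigr)\Bigr]^d=\prod_iA_i^{\,d-1}.\tag{3}$$
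*Then $A_i=1$ for all $i$.*

*Proof.* Otherwise, the nonzero exponent vectors occurring in the $A_i$ span a nonzero cone in $\mathbb R_{\ge0}^k$. Choose an extreme ray, with primitive generator $a\in\mathbb N^k$. On polynomials with exponents in the cone, deleting all monomials off this ray is a ring homomorphism that commutes with each $x_j\partial_j$. It sends $A_i$ to a polynomial $H_i(z)$ in $z=x^a$, and $l=\sum_i\deg H_i$ is positive. The determinant in (3) becomes
$$\prod_iH_i(z)\cdot\Bigl(1+\frac1d\sum_i a_i\frac{zH_i'(z)}{H_i(z)}\Bigr).$$
As $z\to\infty$, the last factor tends to $1+d^{-1}\sum_ia_i\deg H_i>0$. So this polynomial has degree $l$, and (3) gives $dl=(d-1)l$, a contradiction. ∎

The following lemma is the core of the upper bound. It limits the length of a gap in the series $B\circ\Psi$.

**Lemma 3.** *Let $e\ge1$ and $K=\max\{d^{k-1},kd\}\,e$. Let $\Psi=(x_1u_1,\dots,x_ku_k)$, where $u_i\in\mathbb R[[x]]$, $u_i(0)=1$ and $\det J\Psi=1$. If $B\circ\Psi$ has no terms of degree $d+l$ for $e<l\le K$, then the $u_i$ have no terms of degrees $1,\dots,e$.*

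*Proof.* First, we transfer the gap from $B\circ\Psi$ to the series $u_i^d$. We work over the field $\mathbb K=\mathbb R(x)$ with a new variable $\lambda$, and put $\Psi^\lambda=\lambda^{-1}\Psi(\lambda x)$. By assumption,
$$B(\Psi^\lambda)\equiv\gamma\pmod{\lambda^{K+1}}$$
for some $\gamma\in\mathbb K[\lambda]^M$ of degree at most $e$ and with constant term $B(x)$.

Let $G$ be a nonzero form of least degree with $G(B)=0$. It defines the image of the morphism $B:\mathbb P^{k-1}\to\mathbb P^k$, so $\deg G\le d^{k-1}$ by Bézout's theorem. The polynomial $G(\gamma)$ has degree at most $K$ in $\lambda$ and vanishes modulo $\lambda^{K+1}$. Hence $G(\gamma)=0$.

By minimality of the degree, we may number the components so that $(\partial_MG)(B)\ne0$. The last row of $JB$ is then a $\mathbb K$-linear combination of the others, so the first $k$ rows are independent. The formal inverse function theorem gives $\psi\in\mathbb K[[\lambda]]^k$ with
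$$B_m(\psi)=\gamma_m\quad(m\le k),\qquad \psi\equiv\Psi^\lambda\pmod{\lambda^{K+1}}.$$
Both $B_M(\psi)$ and $\gamma_M$ are roots of $G(\gamma_1,\dots,\gamma_k,\cdot)$, and they reduce to the same simple root at $\lambda=0$. Therefore $B(\psi)=\gamma$.

By (N3), $\psi_i^d$ lies in $\mathbb K(\lambda)$. By Lemma 1 and homogeneity, $x_i^d$ is a root of a monic polynomial $z^p+\sum_{l=1}^pF_l(B)z^{p-l}$, where $F_l$ is a form of degree $l$. So $\psi_i^d$ is a root of $z^p+\sum_lF_l(\gamma)z^{p-l}$, where $\deg_\lambda F_l(\gamma)\le le$. It follows that $\psi_i^d$ is a polynomial in $\lambda$ of degree at most $e$. Since $\psi_i^d\equiv x_i^du_i(\lambda x)^d$ modulo $\lambda^{K+1}$, the series $u_i^d$ agrees through degree $K$ with a polynomial $A_i\in\mathcal P_e$.

Next, we use the Jacobian. Conjugating $J\Psi$ by $\operatorname{diag}(x_1,\dots,x_k)$ gives $\det(u_i\delta_{ij}+x_j\partial_ju_i)=1$. Multiply row $i$ by $u_i^{d-1}$ and take the $d$-th power. This gives (3) with $u_i^d$ in place of $A_i$. Hence (3) holds for the $A_i$ through degree $K$. Both sides have degree at most $kde\le K$, so it holds exactly. Lemma 2 gives $A_i=1$, and the claim follows. ∎

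We now show that flows account for every deformation that the moments fail to see.

**Lemma 4.** *Let $h:\mathbb R^k\to\mathbb R^M$ be a polynomial map with $\int\nabla P(b)\cdot h\,dU=0$ for every polynomial $P$. Then $h=Jb\,V$ for an admissible $V$.*

*Proof.* By (N1) and the Stone–Weierstrass theorem, $\mathbb R[b]$ is dense in $C(\Delta)$. Let $F$ be a nonzero polynomial of least degree with $F(b)=0$, so that $\nabla F(b)\not\equiv0$. Letting $P$ range over the multiples of $F$, we get $\nabla F(b)\cdot h=0$.

Over $\mathbb R(x)$, the columns of $Jb$ span the kernel of $\nabla F(b)$. So $h=Jb\,V$ for a rational field $V$. By Cramer's rule, the denominators of $V$ divide every maximal minor of $Jb$. Hence $V$ is polynomial by (N4).

Let $\mathbf n$ be the outer normal of $\Delta$. By the divergence theorem, the signed measure $(V\cdot\mathbf n)\,dS|_{\partial\Delta}-(\operatorname{div}V)\,dx|_\Delta$ annihilates $\mathbb R[b]$, so it is zero. Its two parts are mutually singular, so both vanish. ∎

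**Lemma 5.** *For an arc of type $(\nu,N)$, there are admissible fields $V_1,\dots,V_{N-1}$ such that, uniformly on $\Delta$,*
$$c_s=b\circ\phi_s+O(s^N),\qquad \phi_s=\Phi^{V_{N-1}}_{s^{N-1}}\circ\dots\circ\Phi^{V_1}_{s}.$$
*If $N>\nu$, the first nonzero field is $V_\nu$.*

*Proof.* For a polynomial $F$, the function $F\circ\phi_s$ is analytic in $s$, with Taylor series
$$F\circ\phi_s=\exp(sV_1)\exp(s^2V_2)\cdots\exp(s^{N-1}V_{N-1})F.\tag{4}$$
In particular, its Taylor coefficients are polynomials in $x$.

Suppose that $j<N$ and that $V_1,\dots,V_{j-1}$ have been chosen so that their composite flow $\phi_s$ satisfies $c_s=b\circ\phi_s+s^jh+O(s^{j+1})$. Then $h$ is polynomial. Since $\phi_s$ preserves $U$,
$$\int P(c_s)\,dU-\int P(b)\,dU=s^j\int\nabla P(b)\cdot h\,dU+O(s^{j+1})$$
for every polynomial $P$. The left side is $O(s^N)$ by the choice of $r$. Lemma 4 gives $h=Jb\,V_j$, and composing with $\Phi^{V_j}_{s^j}$ completes the induction step. The last assertion holds because $Jb$ has rank $k$. ∎

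The next lemma extracts from $\phi_s$ the terms whose degree grows fastest.

**Lemma 6.** *Suppose that there is an arc of type $(\nu,N)$ with $N>\nu$. Then there is a formal map $\Psi=(x_iu_i)_i$, with $u_i(0)=1$ and $\det J\Psi=1$, such that:*

1. *$B\circ\Psi$ has no terms of degree $d+l$ for $e<l<N/\nu$;*
2. *$\Psi\ne x$, and the lowest term of $\Psi-x$ is divergence-free of degree $w+1$, where $1\le w\le e$.*

*Proof.* For the nonzero fields of Lemma 5, put $w_j=\deg V_j-1\ge1$ and $\rho=\min_j j/w_j$. Then $\rho\le\nu$. Call $j$ *critical* if $j=\rho w_j$.

Let $\Psi$ be the composition, in the same order as in $\phi_s$, of the formal time-one flows of the leading forms $\bar V_j$ with $j$ critical. Each $\bar V_j$ is divergence-free, and $x_i$ divides $\bar V_jx_i$. So $\Psi$ has the stated form and $\det J\Psi=1$.

In (4), a word $V_{j_1}\cdots V_{j_p}$ carries the factor $s^{j_1+\dots+j_p}$. It raises degrees by at most $(j_1+\dots+j_p)/\rho$, and equality requires all its letters to be critical. Hence $B\circ\Psi$ and $[s^{\rho l}](b\circ\phi_s)$ have the same homogeneous part of degree $d+l$. (Both are zero if $\rho l$ is not an integer.) If $\rho l<N$, the latter coefficient equals $[s^{\rho l}]c_s$, which has degree at most $d+e$. So $B\circ\Psi$ has no terms of degree $d+l$ for $e<l<N/\rho$. This proves the first claim.

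Let $j$ be the least critical index and $w=w_j$. The lowest term of $\Psi-x$ is $\bar V_j$. The part of $B\circ\Psi$ of degree $d+w$ is then $JB\,\bar V_j\ne0$. Since $w=j/\rho<N/\rho$, we must have $w\le e$. ∎

The last lemma is a known bound of Schwartz–Zippel type; see Kopparty et al. (2025).

**Lemma 7.** *A nonzero polynomial $p$ in $q$ variables of degree at most $l\le m$ is nonzero at no fewer than $\binom{m-l+q}{q}$ points $a\in\mathbb N^q$ with $|a|\le m$.*

*Proof.* We use induction on $q$, the case $q=0$ being trivial. Let $p_0(a')a_q^{h}$ be the top term of $p$ in the last variable, so that $\deg p_0\le l-h$. Each $a'$ with $p_0(a')\ne0$ gives at least $m-h-|a'|+1$ good values of $a_q$. Their total number is at least
$$\sum_{i=l-h}^{m-h}\#\{a':|a'|\le i,\ p_0(a')\ne0\}\ \ge\ \sum_{i=l-h}^{m-h}\binom{i-l+h+q-1}{q-1}=\binom{m-l+q}{q}.\qquad∎$$

### A.3 Theorems

**Proof of Theorem 1.** A polynomial $P$ satisfies $P(b)=0$ exactly when $\int P^2d\mu_b=0$, and likewise for $c$. So $P(b)\mapsto P(c)$ is an isomorphism $\mathbb R[b]\to\mathbb R[c]$. By (N3), it extends to an embedding of $\mathbb R(x)$ into itself.

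The image $\phi_i$ of $x_i$ is rational, and it is integral over $\mathbb R[c]\subset\mathbb R[x]$ by Lemma 1. Hence $\phi$ is a polynomial map, and $c=b\circ\phi$. Write $x=R(b)$ with $R$ rational. Then $\phi=R(c)$, and the denominators vanish only on null sets. So $\phi_\#U=R_\#\mu_c=R_\#\mu_b=U$.

It remains to show that $\phi\in S_M$. Comparing supports gives $\phi(\Delta)=\Delta$. For compact $E\subset\Delta$ we have
$$\operatorname{vol}E\le\operatorname{vol}\phi(E)\le\int_E|\det J\phi|,$$
so $J\phi$ is invertible throughout $\Delta$. A point that is not a vertex is interior to a segment in $\Delta$. The image of that segment has nonzero velocity, whereas a smooth curve in $\Delta$ passing through a vertex has zero velocity there. Thus only vertices map to vertices. So $\phi$ permutes the vertices, and each vertex has exactly one preimage in $\Delta$.

After a permutation, $\phi(0)=0$. By compactness, $\phi$ is a diffeomorphism between two neighborhoods of $0$ in $\Delta$, and no other part of $\Delta$ is mapped near $0$. Hence $|\det J\phi|=1$ on an open set, and $\det J\phi$ is constant.

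Moreover, $\phi$ preserves the boundary near $0$, so each $x_j$ divides some $\phi_i$. Since $J\phi(0)$ is invertible, no $\phi_i$ is divisible by two of the variables. After another permutation, $\phi_i=\lambda_ix_iA_i$ with $\lambda_i\ne0$ and $A_i(0)=1$. Then (3) holds with $d=1$, and Lemma 2 shows that $\phi$ is linear. As it permutes the vertices, $\phi\in S_M$. ∎

**Proof of Theorem 2.** The sets $\{g\le1\}$ and $\mathcal A_1$ are bounded, since $\int|c|^2dU$ is bounded on them. On bounded sets we have $g(c)\lesssim W_2(\mu_c,\mu_b)$. Compactly supported measures are determined by their moments, so by Theorem 1, $g$ vanishes only at the finitely many maps $b\circ\pi$.

The function $\varepsilon\mapsto\min_{\|c-b\|=\varepsilon}g(c)$ is semialgebraic, is positive for small $\varepsilon$, and is $O(\varepsilon)$. So it is $\asymp\varepsilon^\kappa$ for a rational $\kappa\ge1$. By compactness and symmetry,
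$$\operatorname{dist}(c,b)^\kappa\lesssim g(c)\lesssim W_2(\mu_c,\mu_b)\quad\text{on bounded sets.}\tag{5}$$
Curve selection in the set of minimizers gives an arc of type $(\nu,N)$ with $N/\nu=\kappa$. We call it an *extremal arc*. By Lemma 5, $W_2(\mu_{c_s},\mu_b)=O(s^N)$ along it. Together with (5), this proves the first estimate.

For the second, put $H(c)=\operatorname{Haus}(c(\Delta),b(\Delta))$, which is a semialgebraic function. If $H/g$ were unbounded near $b$, curve selection would give an arc along which $H/g\to\infty$. But Lemma 5 gives $H(c_s)=O(s^N)=O(g(c_s))$ on every arc. So $H\lesssim g$ near $b$, and hence $H\lesssim\delta$ on $\mathcal A_\delta$. Translating $b$ by a vector of length $\delta$ gives the matching lower bound. ∎

**Proof of Theorem 3.** Take an extremal arc. If $\kappa>1$, Lemma 5 gives a nonzero admissible field, so $M\ge3$, and Lemma 6 gives $e\ge1$. This proves the first assertion.

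Now let $M\ge3$ and $e\ge1$. The lower bound was shown in (1). Suppose that $\kappa>K$, with $K$ as in Lemma 3. Then the map $\Psi$ of Lemma 6 satisfies the hypothesis of Lemma 3. So $\Psi-x$ has no terms of degree at most $e+1$, contrary to Lemma 6(2). Hence $\kappa\le K$. ∎

**Proof of Theorem 4.** We suppose that an extremal arc has $N>(e+1)\nu$, and show that $b$ lies in a fixed null set.

*The case $e=1$.* By Lemma 6, $\Psi=x+Q+C+\cdots$, where $C$ is a cubic form and $Q\neq0$ is divergence-free, with $Q_i=x_i\ell_i$ for linear forms $\ell_i$. The part of $B\circ\Psi$ of degree $d+2$ vanishes:
$$JB\,C+\tfrac12B''(Q,Q)=0.\tag{6}$$
Let $\mathbf e_1,\dots,\mathbf e_k$ be the standard basis.

If $d=1$, then (6) gives $C=0$, and the quadratic part of $\log\det J\Psi=0$ gives $\operatorname{tr}((JQ)^2)=0$. At $\mathbf e_j$, the eigenvalues of $JQ$ are the real numbers $2\ell_j(\mathbf e_j)$ and $\ell_i(\mathbf e_j)$ for $i\ne j$. All of them must vanish, so $Q=0$, a contradiction.

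If $d\ge2$, put $\Lambda(v)=\det(JB,v)$ for $v\in\mathbb R^M$. For almost every $b$, the polynomial $\Lambda(\partial_i^2B)$ is nonzero at $\mathbf e_j$ for all $i\ne j$. Indeed, the columns of this determinant are nonzero multiples of the coefficient vectors of $M$ distinct monomials of $B$.

By Euler's identity, $\Lambda(B''(x,v))=0$ for every $v\in\mathbb R^k$. So (6) gives $\Lambda(B''(Q-\ell_jx,Q-\ell_jx))=0$. On the plane spanned by $\mathbf e_i$ and $\mathbf e_j$, this reads
$$x_i^2(\ell_i-\ell_j)^2\Lambda(\partial_i^2B)=0.$$
Hence $\ell_i(\mathbf e_j)=\ell_j(\mathbf e_j)$ for all $i,j$, so all $\ell_i$ equal one form $\ell$. Then $0=\operatorname{div}Q=(k+1)\ell$, again a contradiction.

*The case (2).* Take $\phi_s$ from Lemma 5 and write
$$F\circ\phi_s=\sum_js^jT_jF,\qquad T_j=\sum_\alpha\frac{[s^j](\phi_s-x)^\alpha}{\alpha!}\,\partial^\alpha .$$
The operator $T_j$ has order at most $j/\nu$, and $\deg T_jb\le D$ for $j<N$. On monomials it acts as
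$$T_jx^\alpha=\sum_{\beta\in\mathbb Z^k}p_{j,\beta}(\alpha)\,x^{\alpha+\beta},$$
where the $p_{j,\beta}$ are polynomials of degree at most $j/\nu$. We say that $T_j$ has *shift at most $l$* if $p_{j,\beta}=0$ whenever $|\beta|:=\sum_i\beta_i>l$. Equivalently, the coefficient of each $\partial^\alpha$ has degree at most $|\alpha|+l$.

First, we show that $T_j\mathcal P_d\not\subset\mathcal P_D$ for some $j\le(e+1)\nu$. The leading form of $V_\nu$ is divergence-free, so it is not a polynomial multiple of $x$. After renumbering, $\omega=x_1\,V_\nu x_2-x_2\,V_\nu x_1$ therefore has degree at least three. We have
$$[s^{(e+1)\nu}]\ \phi_{s,1}^{\,d-e-1}\,(x_1\phi_{s,2}-x_2\phi_{s,1})^{e+1}=x_1^{d-e-1}\omega^{e+1},$$
which has degree at least $d+2e+2$. If $T_{(e+1)\nu}\mathcal P_d\subset\mathcal P_D$, expanding the left side would bound its degree by $D+e+1=d+2e+1$. So such a $j$ exists, and we fix the least one.

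Second, we show that $T_j$ has shift at most $4e$. Let $i<j$ and $|\beta|>2e$. Then $p_{i,\beta}$ has degree at most $e$, and it vanishes at all $\alpha\in\mathbb N^k$ with $d-e\le|\alpha|\le d$. These points contain a translate of $\{a\in\mathbb N^k:|a|\le e\}$, so $p_{i,\beta}=0$ by Lemma 7. Thus $T_i$ has shift at most $2e$.

For $|\alpha|\ge2$, split $(\phi_s-x)^\alpha$ into two monomial factors, each vanishing at $s=0$. This gives $\deg[s^j](\phi_s-x)^\alpha\le|\alpha|+4e$. If $Y=[s^j]\phi_s$ had degree greater than $4e+1$, then $T_jb$ would have degree $d-1+\deg Y>D$, because $JB$ has rank $k$. This is impossible since $j<N$, which proves the claim.

Third, we bound the rank of the nonzero map $L:\mathcal P_d\to\mathbb R[x]/\mathcal P_D$ induced by $T_j$. Choose $m\le d$ such that $L$ is nonzero on forms of degree $m$. The bound on the shift gives $m\ge d-3e+1$. Consider those $\beta$ with $m+|\beta|>D$ for which $p_{j,\beta}$ is not identically zero on $\{\alpha\in\mathbb N^k:|\alpha|=m\}$, and take the lexicographically largest. The elements $Lx^\alpha$ with $|\alpha|=m$ and $p_{j,\beta}(\alpha)\ne0$ have distinct leading monomials $x^{\alpha+\beta}$. Eliminating $\alpha_k$ and applying Lemma 7 with $q=k-1$ and $l=e+1$, we get
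$$\operatorname{rank}L\ge R:=\binom{d-4e+M-2}{M-2}.$$

Finally, we count dimensions. For $\psi\in\mathcal P_{4e+1}^k$, let $L_\psi:\mathcal P_d\to\mathcal P_{d(4e+1)}/\mathcal P_D$ send $F$ to the class of $F\circ\psi$. Let $Z$ be the closure of $\{L_\psi/\|L_\psi\|:L_\psi\ne0\}$, for a fixed Euclidean norm. This semialgebraic set does not depend on $b$, and by (2),
$$\dim Z\le k\binom{4e+M}{M-1}<MR.$$
The Taylor polynomial $\psi_s$ of $\phi_s$ of order $j$ lies in $\mathcal P_{4e+1}^k$ by the second step. It satisfies $L_{\psi_s}=s^jL+O(s^{j+1})$, so $L/\|L\|\in Z$. Also, $L$ annihilates all $M$ components of $b$, since $j<N$.

For each element of $Z$ of rank at least $R$, the maps in $\mathcal B_d$ that it annihilates form a subspace of codimension at least $MR$. The union of these subspaces contains $b$ and has dimension less than $\dim\mathcal B_d$. It is the required null set. ∎

**Proof of Theorem 5.** By Theorem 2, there is $c\in\mathcal A_{\sigma/\sqrt n}$ with $\operatorname{dist}(c,b)\ge2a\,n^{-1/(2\kappa)}$ for a constant $a>0$. By joint convexity, the Kullback–Leibler divergence between the noisy laws of $b$ and $c$ is at most $W_2(\mu_c,\mu_b)^2/(2\sigma^2)\le1/(2n)$. By Pinsker's inequality, the laws of the two samples are within total variation distance $1/2$. So any estimator has error at least $a\,n^{-1/(2\kappa)}$ with probability at least $1/4$ under one of them.

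For the converse, sample means of Hermite polynomials give unbiased estimates $\hat m_\alpha$ of $m_\alpha(c)$. Their variances are $O(1/n)$ uniformly on bounded sets. Let $\hat c\in\mathcal B_D$ minimize $\max_{|\alpha|\le r}|m_\alpha(\hat c)-\hat m_\alpha|$; a minimizer exists because $r\ge2$. For $c\in\mathcal A_{\sigma/\sqrt n}$ we have $g(c)=O(n^{-1/2})$, and hence $g(\hat c)=O_P(n^{-1/2})$. Now apply (5) to both $\hat c$ and $c$. ∎

**Proof of Proposition 1.** *The case $M=3$.* Suppose that an extremal arc has $N>3\nu$. Since $b$ is affine and injective, $\phi_s$ has degree at most three modulo $s^N$. Choose an affine coordinate $z\in\mathbb C$ in which the sides of $\Delta$ are parallel to the cube roots of unity. Let $A_s$, $Q_s$ and $C_s$ be the linear, quadratic and cubic parts of $\phi_s$ modulo $s^N$.

Put $\langle F,G\rangle=\det J(F+G)-\det JF-\det JG$. The parts of degrees two, three and four of $\det J\phi_s=1$ give, modulo $s^N$,
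$$\langle A_s,C_s\rangle+\det JQ_s\equiv0,\qquad\langle Q_s,C_s\rangle\equiv0,\qquad\det JC_s\equiv0.\tag{7}$$
Let $s^\eta C$ be the first nonzero term of $C_s$, with $\eta=\infty$ if there is none. Since $\phi_s$ preserves the sides, $C$ is tangent to the three lines through $0$ that are parallel to them.

If $\eta=\nu$, then $\operatorname{div}C=\det JC=0$. So $C$ is the Hamiltonian field of a binary quartic with zero Hessian, which is a multiple of a fourth power. Such a field is tangent to only one line through $0$. Hence $\eta>\nu$, and $V_\nu$ is quadratic. Its leading form is the Hamiltonian field of a cubic vanishing on the three lines, that is, a nonzero real multiple of $\bar z^2$.

The first relation in (7) now gives $\eta\le2\nu$ and $\operatorname{div}C\in\mathbb R|z|^2$. Since $\nu+\eta<N$, the second gives $\operatorname{Re}(z\,\partial_{\bar z}C)=0$. For $C=a_0z^3+a_1z^2\bar z+a_2z\bar z^2+a_3\bar z^3$, these conditions say
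$$3a_0+\bar a_2=0,\qquad a_1=0,\qquad 2a_2+3\bar a_3=0.$$
Tangency means $\operatorname{Im}(\bar zC)=0$ when $z^3=1$, which gives $a_2=\bar a_0+\bar a_3=-a_2$. So $C=0$, a contradiction. Hence $\kappa\le3$, and equality follows from Theorem 3.

*The case $M=4$.* Choose affine coordinates in which $\Delta=\{|u|\le1+w,\ |v|\le1-w\}$. Define
$$Q=\begin{pmatrix}v(w+1)\\u(w-1)\\uv\end{pmatrix},\qquad
C=\frac29\begin{pmatrix}u(u^2-3w-1)\\v(v^2+3w-1)\\w(w^2-1)\end{pmatrix}+\frac16\begin{pmatrix}u(v^2+w^2-1)\\v(u^2+w^2-1)\\(w-1)u^2+(w+1)v^2\end{pmatrix}.$$
Substituting $u=\pm(w+1)$ and $v=\pm(w-1)$ shows that both fields are tangent to the four facets. So for small $s$, the cubic map $\chi_s=\mathrm{id}+sQ+s^2C$ is a diffeomorphism of $\Delta$. Direct differentiation gives
$$\operatorname{tr}JQ=0,\qquad \operatorname{tr}JC=\tfrac12\operatorname{tr}\bigl((JQ)^2\bigr)=u^2+v^2+w^2-1,$$
$$\operatorname{tr}(JQ\,JC)=\tfrac13\operatorname{tr}\bigl((JQ)^3\bigr)=2uvw .$$
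These identities say that the coefficients of $s$, $s^2$ and $s^3$ in $\log\det J\chi_s$ vanish. So $c_s=b\circ\chi_s\in\mathcal B_3$ has $g(c_s)=O(s^4)$, while $\operatorname{dist}(c_s,b)\asymp s$. By (5), $\kappa\ge4$. ∎
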